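# The Approximability of Anonymizing Survey Rating Data

Claude

*Autonomous unpublished manuscript*

**Abstract** A table of $n$ records with ratings in $\{1,\dots,r\}$ is $(k,\epsilon)$-anonymous if every record is within $\epsilon$ of $k-1$ other records on all non-sensitive issues. Sun, Wang, Li and Pei stated that reaching this condition with minimum distortion, while keeping similar records similar, is NP-hard, and they asked about approximation. We show that the answer depends on the length of the rating scale. Fix integers $k\ge2$, $\epsilon\ge1$ and $r\ge\epsilon+2$ and a real $\delta>0$, and leave missing ratings unchanged. If $r\le2\epsilon+1$, the ratio $(1+o(1))\ln n$ is achievable in polynomial time, and $(1-\delta)\ln n$ is NP-hard. If $r\ge2\epsilon+2$, the ratio $O(n\log n)$ is achievable, and $n^{1-\delta}$ is NP-hard. For $3\epsilon+2\le r\le4\epsilon+1$, which includes five-star ratings with $\epsilon=1$, the ratio $O(n)$ is achievable and cannot be improved by any computable unbounded non-decreasing factor unless FPT = W[1].

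**Keywords** $(k,\epsilon)$-anonymity · survey rating data · approximation algorithms · hardness of approximation

## 1 Introduction

Removing names from a rating table does not hide the people in it. Narayanan and Shmatikov [11] identified Netflix subscribers from a few approximately known ratings. In response to such attacks, Sun, Wang, Li and Pei [15] introduced $(k,\epsilon)$-anonymity, which requires each record to have $k-1$ approximate copies.

Their main complexity result [15, Theorem 2] states that enforcing this requirement with minimum distortion is NP-hard. They gave heuristics and left approximation ratios for future work. NP-hardness alone does not tell a publisher how much unnecessary distortion an efficient method must incur. That is the subject of this paper.

### 1.1 Motivation

Consider Table 1 with $\epsilon=1$. No two records are similar. Raising the first rating of $t_1$ to 4 gives both $t_2$ and $t_3$ a neighbour, so one small change can protect several people. Lowering it to 2 protects $t_4$ instead. No value does both. With $\epsilon=2$ the conflict disappears, because the rating 3 is then close to every rating.

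| ID | issue 1 | issue 2 |
|---|---|---|
| $t_1$ | 3 | 3 |
| $t_2$ | 5 | 2 |
| $t_3$ | 5 | 4 |
| $t_4$ | 1 | 3 |

**Table 1** Five-star ratings in which $t_1$ is pulled in two directions.

The example raises two questions.

*How well can the optimum be approximated when some rating is close to the whole scale?*

*How much harder is the problem when no such rating exists?*

### 1.2 Contributions

The problem of [15] is restated as Problem 1 in Section 4.2. In it, missing ratings are left unchanged. We call a ratio $\alpha(n)$ *achievable* if a deterministic polynomial-time algorithm always returns a solution of distortion at most $\alpha(n)$ times the optimum.

**Theorem 1** *Fix integers $k\ge2$, $\epsilon\ge1$ and $r\ge\epsilon+2$, and a real $0<\delta<1$. The following hold for Problem 1.*

*(a) If $r\le2\epsilon+1$, the ratio $\ln n+O(\ln\ln n)$ is achievable, and achieving $(1-\delta)\ln n$ is NP-hard.*

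*(b) If $r\ge2\epsilon+2$, the ratio $(\frac12+o(1))\,n\ln n$ is achievable, and achieving $n^{1-\delta}$ is NP-hard. Under the Exponential Time Hypothesis (ETH), no ratio $o(n/\log^2n)$ is achievable.*

*(c) If $r\ge3\epsilon+2$ and FPT $\ne$ W[1], the ratio $n/g(n)$ is not achievable for any computable, non-decreasing, unbounded function $g$.*

*(d) If $r\le4\epsilon+1$, the ratio $2k^2n$ is achievable. If $k=2$, the ratio $n$ is achievable for every $r$.*

For $r\le\epsilon+1$ all ratings are already within $\epsilon$ of one another, so the theorem covers every non-trivial scale. One extra point on the scale moves the best ratio from $\ln n$ to $n^{1\pm o(1)}$, unless P = NP. Parts (c) and (d) match when $3\epsilon+2\le r\le4\epsilon+1$, and for all $r\ge3\epsilon+2$ when $k=2$.

Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 proves Theorem 1. Section 5 treats five-star data and the variant in which missing ratings may be edited. Section 6 lists the remaining gaps.

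## 2 Related Work

The closest work is [15]. Other papers on the model give a greedy heuristic [14] and methods for testing whether a table already meets the privacy requirement [16]. We know of no earlier approximation guarantee or inapproximability bound for Problem 1 with $\epsilon\ge1$.

We do not rely on [15, Theorem 2], because its printed reduction has a gap. It maps a graph with $6h$ edges to a table with one record per edge and one issue per vertex. A record has rating 2 at its endpoints and rating 0 elsewhere. For $k=6$ and $\epsilon=1$, the claim is that distortion at most $12h$ forces a partition of the edges into 4-cliques. The graph $K_{6,6}$ has no 4-clique and has $12h=72$. Yet overwriting five records with ones costs 60 and gives every record at least five neighbours. Theorem 1 proves the NP-hardness statement independently.

Classical $k$-anonymity by suppression is NP-hard [10], is APX-hard [2], and has an $O(k)$-approximation [1]. Choromanski, Jebara and Tang [3] replace its partition into groups by a degree condition. These results do not transfer to Problem 1. A suppressed entry matches every value, whereas a moved rating may lose neighbours as it gains others.

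Problem 1 is also a movement problem in the sense of Demaine et al. [5]; see [8] for recent geometric variants. It resembles activation edge multicover, for which Nutov [12] gave a logarithmic ratio. There, however, spending more at a node never destroys an edge.

Our greedy step follows the set-cover approach to facility location with submodular costs of Svitkina and Tardos [17], with multicover pricing in the style of [13]. Amplifying a gap by replication and rounding at a common threshold are standard devices. The new parts are the reductions for each scale and the methods of Section 4.5. Those methods control what [15] calls the domino effect, in which one change forces changes in neighbouring records.

## 3 $(k,\epsilon)$-anonymity

We use the model of [15]. Sensitive issues play no part in the optimization and are omitted. A table $T=(t_{uj})$ has $n\ge k$ records and $m$ issues, with entries in $\{1,\dots,r\}\cup\{\mathit{null}\}$. Ratings are integers, so we take $\epsilon$ to be an integer. Throughout, $\epsilon\ge1$ and $r\ge\epsilon+2$.

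**Definition 1 (Proximity)** Two records are *proximate* if, on every issue, either both entries are null or both are ratings that differ by at most $\epsilon$.

**Definition 2 ($(k,\epsilon)$-anonymity)** A table is *$(k,\epsilon)$-anonymous* if each record is proximate to at least $k-1$ others.

## 4 Anonymizing survey rating data

We first state the problem and prove the lower bounds. The algorithms then choose new edges and change the ratings so as to create them.

### 4.1 Preliminaries

Write $q=k-1$, $x_+=\max(x,0)$ and $H_n=\sum_{i=1}^n1/i$. For a matrix, $\|\cdot\|$ is the sum of the absolute values of its entries. Besides linear programming and the NP-hardness of 3-SAT, we use four published results.

- **(F1)** For every $\alpha>0$, it is NP-hard to approximate Set Cover within $(1-\alpha)\ln\nu$, where $\nu$ is the size of the instance [6, Corollary 1.5].
- **(F2)** Under ETH there is a $\gamma_0>0$ such that 3-SAT with $N$ variables and $M$ clauses cannot be decided in time $O(2^{\gamma_0(N+M)})$ [9].
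- **(F3)** Given a graph with vertex classes $V_1,\dots,V_K$, deciding whether it has an independent set with one vertex in each class is W[1]-hard with parameter $K$ [4, Chapter 13].
- **(F4)** An integer-valued submodular function with a polynomial-time value oracle can be minimized in polynomial time [7].

### 4.2 Distortion metrics

The *distortion*, or cost, of changing $T$ into $T'$ is $\|T'-T\|$. The graph $G(T)$ has the records as nodes and the proximate pairs as edges. Let $E$ be its edge set.

**Problem 1** Change the ratings of $T$ within $\{1,\dots,r\}$ to obtain a table $T'$ such that $G(T')$ contains $E$ and has minimum degree at least $k-1$. Minimize $\|T'-T\|$.

Denote the optimum by OPT. Null entries are neither created nor filled until Section 5.2. Records with different sets of rated issues therefore never become proximate, and the problem splits into independent groups, the Hamming groups of [15]. It is feasible exactly when each group has at least $k$ records. We treat each group separately, so in the rest of Section 4 the tables have no nulls.

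### 4.3 Graphical representation and hardness

All the reductions use one construction, which controls the edges that a cheap solution can contain.

**Definition 3 (Template)** A *template* consists of a table $X$, a graph $A$ on its records, and a set of records called *clients*. A *repair* is a modified table $X'$ such that

- every edge of $A$ that is proximate in $X$ is proximate in $X'$, and
- every client is proximate in $X'$ to at least one of its $A$-neighbours.

**Lemma 1** *Given a template with $p$ records and an integer $W\ge1$, one can construct an instance $T$ of Problem 1 with $n=(k+1)p$ records, in time polynomial in $W$ and the size of the template, such that:*

*(i) a repair that changes each entry by at most 1 gives a solution of the same cost;*

*(ii) a solution of cost less than $W$ restricts to a repair of no greater cost.*

*Proof* Give each record $x$ of $X$ a set of $k$ copies, its *twins*. Call the following pairs *allowed*:

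- the edges of $A$;
- all pairs of twins of the same record;
- the pairs joining $x$ to $k-2$ fixed twins of $x$ if $x$ is a client, and to $k-1$ fixed twins otherwise.

For each remaining pair $\{x,y\}$, add $W$ *guard issues*. On these, $x$ has rating 1, $y$ has rating $\epsilon+2$, and all other records have rating 2. Such an issue separates $x$ from $y$ and separates no other pair. Hence $E$ consists of the allowed pairs that are proximate on the original issues.

(i) Apply the repair, leaving twins and guard issues unchanged. Since $\epsilon\ge1$, each record stays proximate to its allowed twins. So all of $E$ survives. Twins and non-clients have degree at least $k-1$. A client has $k-2$ twins and at least one $A$-neighbour as neighbours.

(ii) Making a non-allowed pair proximate requires a change in each of its $W$ guard issues. A solution of cost less than $W$ therefore has only allowed edges. A client has only $k-2$ allowed twins, so it must be proximate to an $A$-neighbour. The edges of $A$ that are proximate in $X$ lie in $E$ and are preserved. ∎

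**Proposition 1** *If $r\ge\epsilon+2$, achieving the ratio $(1-\delta)\ln n$ is NP-hard.*

*Proof* Take a Set Cover instance of size $\nu$, with sets $C_1,\dots,C_s$ and optimum $\tau$. The template has a record $v_i$ and an issue $i$ for each set, and a client for each element. On issue $i$, the record $v_i$ has rating 1, the elements of $C_i$ have rating $\epsilon+2$, and all other records have rating 2. The graph $A$ joins $v_i$ to the elements of $C_i$. None of its edges is proximate. Apply Lemma 1 with $W=s+1$.

Raising the rating of $v_i$ on issue $i$ to 2 makes $v_i$ proximate to all its elements. Doing this for an optimal cover shows that $\mathrm{OPT}\le\tau$.

Conversely, in any repair each element is proximate to some $v_i$ whose set contains it, and this requires a change on issue $i$. The changed issues thus form a cover. So a solution of cost $c<W$ yields a cover of size at most $c$. If $c\ge W$, take all $s$ sets.

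Since $n=O(\nu)$, we have $(1-\delta)\ln n\le(1-\delta/2)\ln\nu$ for large $\nu$. Now apply (F1). ∎

**Proposition 2** *If $r\ge2\epsilon+2$, achieving the ratio $n^{1-\delta}$ is NP-hard. Under ETH, no ratio $o(n/\log^2n)$ is achievable.*

*Proof* Take a 3-CNF formula with $N$ variables and $M$ clauses. Put $\sigma=N+M$, and let $P$ be a positive integer. The template has two issues and the following records.

| Records | Ratings | Joined in $A$ to |
|---|---|---|
| one for each of the $2N$ literals | $(\epsilon+1,\ 1)$ | the clients listed below |
| $P$ clients for each clause | $(2\epsilon+2,\ 1)$ | the literals of the clause |
| $P$ clients for each variable | $(1,\ \epsilon+2)$ | the two literals of the variable |

No edge of $A$ is proximate. Lemma 1 with $W=P$ gives an instance with $n=(k+1)(2N+P\sigma)=\Theta(P\sigma)$ records.

"⇒" Suppose the formula has a satisfying assignment. Move each true literal to $(\epsilon+2,1)$ and each false literal to $(\epsilon+1,2)$. Every clause client is now proximate to a true literal of its clause. Every variable client is proximate to its false literal. Hence $\mathrm{OPT}\le2N$.

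"⇐" Suppose a solution costs less than $P$. In the resulting repair, each group of $P$ clients has an unchanged member. Call a literal *high* if its new first rating is at least $\epsilon+2$. An unchanged clause client forces a high literal in its clause. An unchanged variable client forces one of its two literals not to be high. The high literals are therefore consistent and satisfy every clause.

Thus $\mathrm{OPT}\le2\sigma$ for satisfiable formulas, and $\mathrm{OPT}\ge P$ for the others.

For the first claim, take $P=\sigma^c$ with $c=\lceil2/\delta\rceil$. Then
$$2\sigma\,n^{1-\delta}=O\big(\sigma^{c+2-\delta(c+1)}\big)=o(P),$$
so the ratio $n^{1-\delta}$ would decide satisfiability.

For the second claim, take $P=\lceil2^{\gamma\sigma}\rceil$ for a constant $\gamma>0$. Then $n/\log^2n=\Theta(P/\sigma)$. A ratio $o(n/\log^2n)$ would again give cost $o(P)$ on satisfiable formulas. The total running time would be $2^{O(\gamma\sigma)}$, with a constant in the exponent that is independent of $\gamma$. For small $\gamma$ this contradicts (F2). ∎

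The next reduction exploits the requirement that old edges survive.

**Proposition 3** *Let $r\ge3\epsilon+2$, and let $g$ be computable, non-decreasing and unbounded. If the ratio $n/g(n)$ is achievable, then FPT = W[1].*

*Proof* Take a graph $\Gamma$ with classes $V_1,\dots,V_K$ as in (F3), where $K\ge2$. The template has a record for each vertex, and $P$ clients of type $i$ for each $i\le K$. The graph $A$ consists of $\Gamma$ together with all edges between $V_i$ and the clients of type $i$, for every $i$. For each $i<j$ there is one issue, rated as follows.

| clients of type $i$ | $V_i$ | $V_j$ | clients of type $j$ | all others |
|---|---|---|---|---|
| $1$ | $\epsilon+2$ | $2\epsilon+1$ | $3\epsilon+2$ | $\epsilon+2$ |

The proximate edges of $A$ are exactly those of $\Gamma$. Apply Lemma 1 with $W=P$.

"⇒" Let $v_1,\dots,v_K$ be independent, with $v_i\in V_i$. On issue $(i,j)$, lower $v_i$ to $\epsilon+1$ and raise $v_j$ to $2\epsilon+2$. Each $v_i$ becomes proximate to the clients of type $i$. On issue $(i,j)$, the only two vertex records that now differ by more than $\epsilon$ are $v_i$ and $v_j$, and these are not adjacent in $\Gamma$. So this is a repair, and $\mathrm{OPT}\le K(K-1)$.

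"⇐" A solution of cost less than $P$ leaves some client of each type $i$ unchanged. That client is proximate to some $v_i\in V_i$. On issue $(i,j)$, the new rating of $v_i$ is then at most $\epsilon+1$, and that of $v_j$ is at least $2\epsilon+2$. Hence $v_i$ and $v_j$ are not proximate. The edges of $\Gamma$ are preserved, so $v_1,\dots,v_K$ are independent.

Compute the least $P_0$ with $g(P_0)>(k+1)(K+1)K^2$, and set $P=\max(P_0,|V(\Gamma)|)$. Then $P\le n\le(k+1)(K+1)P$, so $K^2n/g(n)<P$. The assumed algorithm therefore returns a cost below $P$ exactly when the independent set exists. Since $P_0$ depends only on $K$, this is a fixed-parameter algorithm for the problem in (F3). ∎

### 4.4 Graphical modification

We now choose the edges to be added. For the analysis, fix an optimal table $T^*$ and put $c_v=\sum_j|t^*_{vj}-t_{vj}|$, so that $\sum_vc_v=\mathrm{OPT}$. For each record $u$, fix a set $N^*(u)$ of exactly $q$ neighbours of $u$ in $G(T^*)$.

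For a record $v$ and a set $S$ of other records, define
$$a^+_{vj}(S)=\max_{u\in S}\,(t_{uj}-t_{vj}-\epsilon)_+,\qquad a^-_{vj}(S)=\max_{u\in S}\,(t_{vj}-t_{uj}-\epsilon)_+,$$
$$f_v(S)=\sum_j\big(a^+_{vj}(S)+a^-_{vj}(S)\big).$$
An empty maximum is 0. The value $f_v(S)$ is what $v$ would pay to reach all of $S$ if it could move up and down at once. It is a sum of maxima of non-negative integers, so $f_v$ is integer-valued, submodular and subadditive.

**Lemma 2** *If every $u\in S$ is proximate to $v$ in $T^*$, then $f_v(S)\le c_v+\sum_{u\in S}c_u$.*

*Proof* For $u\in S$ we have $t^*_{uj}-t^*_{vj}\le\epsilon$. So $t_{uj}-t_{vj}-\epsilon\le(t^*_{vj}-t_{vj})+(t_{uj}-t^*_{uj})$, and
$$a^+_{vj}(S)\le(t^*_{vj}-t_{vj})_++\sum_{u\in S}(t_{uj}-t^*_{uj})_+.$$
Add the symmetric inequality for $a^-_{vj}(S)$ and sum over $j$. ∎

Define
$$\rho=\inf_{0<\eta<1}\frac{H_n+q\,(1+\ln(1/\eta))}{1-\eta}.$$
The choice $\eta=1/\ln n$ gives $\rho\le\ln n+O(k\ln\ln n)$. The choice $\eta=1/2$ gives $\rho\le2H_n+4k$.

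**Lemma 3** *In polynomial time one can give every record $q$ distinct partners, other than itself, so that*
$$\Phi:=\sum_vf_v(S_v)\le\rho\cdot\mathrm{OPT},$$
*where $S_v$ is the set of records that have $v$ as a partner.*

*Proof* Call $u\ne v$ *eligible for $v$* if $u$ has fewer than $q$ partners and $v$ is not one of them. In each round, choose a record $v$ and a non-empty set $S$ of records eligible for $v$ that minimize $f_v(S)/|S|$. Make $v$ a partner of each $u\in S$, and let each such $u$ pay the price $f_v(S)/|S|$. Since $n\ge k$, every record has $q$ partners after at most $nq$ rounds. By subadditivity, $\Phi$ is at most the sum of all prices.

A set of ratio below $\lambda$ exists exactly when $\min_S(f_v(S)-\lambda|S|)<0$. Distinct ratios differ by at least $1/n^2$. So each round takes polynomial time, by (F4) and binary search.

For each $u$, choose a bijection from $N^*(u)$ to the final partners of $u$ that fixes their common members. For $v\in N^*(u)$, let $\tau(u,v)$ be the round in which $u$ receives the image of $v$, and let $p(u,v)$ be the price it pays then. The record $v$ itself is given to $u$ in that round or never. Hence $u$ is eligible for $v$ at the start of every round up to and including $\tau(u,v)$.

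Fix $v$. List the records $u$ with $v\in N^*(u)$ as $u_1,\dots,u_h$, in non-increasing order of $\tau(u,v)$. At the start of round $\tau(u_i,v)$, all of $u_1,\dots,u_i$ are eligible for $v$. In particular the algorithm could have chosen $\{u_l:\eta i<l\le i\}$, which has at least $(1-\eta)i$ members. By Lemma 2,
$$p(u_i,v)\le\frac{c_v+\sum_{\eta i<l\le i}c_{u_l}}{(1-\eta)\,i}.$$
Since $\sum_{l\le i<l/\eta}1/i\le1+\ln(1/\eta)$, summing over $i$ gives
$$\sum_ip(u_i,v)\le\frac{H_nc_v+(1+\ln(1/\eta))\sum_lc_{u_l}}{1-\eta}.$$
Now sum over $v$. Each record occurs in exactly $q$ lists, and $\eta$ was arbitrary. ∎

### 4.5 Data modification

It remains to create the new edges without losing old ones. The first two cases use the partners from Lemma 3, and we write $a^\pm_{vj}$ for $a^\pm_{vj}(S_v)$. The last two cases choose their own edges.

**Case 1 (Short scales).** Every rating can move towards one central value.

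**Proposition 4** *If $r\le2\epsilon+1$, the ratio $\rho$ is achievable.*

*Proof* Put $\mu=\epsilon+1$. If $a^+_{vj}>0$, then $t_{vj}+a^+_{vj}\le r-\epsilon\le\mu$. If $a^-_{vj}>0$, then $t_{vj}-a^-_{vj}\ge1+\epsilon=\mu$. So at most one of the two is positive, and
$$t'_{vj}=t_{vj}+a^+_{vj}-a^-_{vj}$$
lies between $t_{vj}$ and $\mu$. The distortion is $\Phi$.

Fix an issue $j$. Two ratings that both lie in $[1,\mu]$, or both in $[\mu,r]$, stay in that interval, whose length is at most $\epsilon$. Two ratings on opposite sides of $\mu$ do not move apart. Hence $E$ is preserved.

If $u\in S_v$ and $t_{vj}<\mu<t_{uj}$, then $0\le t'_{uj}-t'_{vj}\le t_{uj}-t_{vj}-a^+_{vj}\le\epsilon$. The reverse order is symmetric. So every record is proximate to its $q$ partners. ∎

**Case 2 (Arbitrary scales).** We contract parts of the scale itself, which cannot destroy an edge.

**Proposition 5** *For every $r$, the ratio $n\rho/2$ is achievable.*

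*Proof* For each issue $j$, let
$$I_j=\bigcup_v\,[\,t_{vj}-a^-_{vj},\ t_{vj}+a^+_{vj}\,].$$
Writing $\ell$ for length, we have $\sum_j\ell(I_j)\le\Phi$. Let $\mu_j$ be a median entry of issue $j$, and put
$$\varphi_j(x)=\mu_j+\int_{\mu_j}^x\mathbf 1[y\notin I_j]\,dy,\qquad t'_{vj}=\varphi_j(t_{vj}).$$
The value $t'_{vj}$ is an integer between $t_{vj}$ and $\mu_j$. For $x\le y$,
$$0\le\varphi_j(y)-\varphi_j(x)=y-x-\ell(I_j\cap[x,y]).$$
So $E$ is preserved. If $u\in S_v$ and $t_{uj}>t_{vj}+\epsilon$, then $[t_{vj},t_{uj}-\epsilon]\subseteq I_j$, and the new ratings differ by at most $\epsilon$. The case $t_{uj}<t_{vj}-\epsilon$ is symmetric. Thus $T'$ is a solution.

A unit interval $[i,i+1]\subseteq I_j$, with $i$ an integer, adds 1 to the movement of each entry that it separates from $\mu_j$. There are at most $n/2$ such entries. The distortion is therefore at most $n\Phi/2$. ∎

**Case 3 (Scales with $r\le4\epsilon+1$).** To remove the logarithm, we find a cheap table for each new edge separately and then merge these tables.

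**Lemma 4** *Suppose $\mathrm{OPT}>0$. In polynomial time one can find a number $B\le\mathrm{OPT}$, a set $F$ of ordered pairs of distinct records, and real matrices $\Delta^e$ for $e\in F$, such that:*

*(i) each record is the first member of exactly $q$ pairs of $F$;*

*(ii) $\|\Delta^e\|\le B$, and both $e$ and all pairs of $E$ are proximate in the real table $T^e=T+\Delta^e$;*

*(iii) $\sum_j\max_{e\in F(w)}|\Delta^e_{wj}|\le kB$ for every record $w$, where $F(w)$ is the set of pairs of $F$ that contain $w$.*

*Proof* For a given $B$, consider the following linear system. It has variables $b_{vj}\ge0$ and, for each ordered pair $e=(u,v)$ of distinct records, a variable $x_e\in[0,1]$ and a matrix of variables $Z^e$:
$$\sum_{v\ne u}x_{(u,v)}=q\quad\text{for all }u,\qquad\sum_{v,j}b_{vj}\le B,$$
$$\|Z^e\|\le Bx_e,\qquad|Z^e_{vj}|\le b_{vj}\quad\text{for all }e=(u,v)\text{ and }j,$$
$$\big|x_e(t_{wj}-t_{w'j})+Z^e_{wj}-Z^e_{w'j}\big|\le\epsilon x_e\quad\text{for all }e,\ j\text{ and }ww'\in E\cup\{e\}.$$
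The system is feasible for $B=\mathrm{OPT}$. Indeed, take $b_{vj}=|t^*_{vj}-t_{vj}|$, take $x_{(u,v)}=1$ and $Z^{(u,v)}=T^*-T$ when $v\in N^*(u)$, and set all other variables to 0. Feasibility is monotone in $B$. Use binary search to find the least positive integer $B$ for which the system is feasible, and take a solution.

Put $\beta_v=\sum_jb_{vj}$. Call $e=(u,v)$ *good* if $x_e>0$ and $x_e\ge\beta_v/B$. Fix $u$. Since $\sum_v\beta_v/B\le1$, the pairs $(u,v)$ that are not good have total $x$-value strictly less than 1. The good pairs therefore have total value greater than $q-1$, so there are at least $q$ of them. Put $q$ of them into $F$, and set $\Delta^e=Z^e/x_e$. This gives (i) and (ii).

For (iii), the $q$ pairs with first member $w$ contribute at most $qB$. A pair $e\in F$ with second member $w$ has $|\Delta^e_{wj}|\le Bb_{wj}/\beta_w$ if $\beta_w>0$, and $\Delta^e_{wj}=0$ otherwise. This bound does not depend on $e$, so all such pairs together contribute at most $B$. ∎

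**Proposition 6** *If $r\le4\epsilon+1$, the ratio $2(k^2-1)n$ is achievable.*

*Proof* If $T$ is already anonymous, return it. Otherwise subtract $\lceil r/2\rceil$ from all ratings, so that they lie in $[-2\epsilon,2\epsilon]$, and apply Lemma 4. Let $N(w)$ be the set of neighbours of $w$ in the undirected graph with edge set $E\cup F$.

*Construction.* Fix an issue and omit its index. Let $J_w$ be the smallest interval that contains $t_w$ and all $t^e_w$ with $e\in F(w)$. Let $s_w$ be the point of $J_w$ nearest to 0. It lies between 0 and $t_w$, and
$$d_w:=|t_w|-|s_w|\le\max_{e\in F(w)}|\Delta^e_w|.\tag{1}$$
Define
$$y_w=\min\Big(|s_w|,\ \epsilon+\min_{v\in N(w)}|s_v|\Big),\qquad t'_w=\operatorname{sgn}(s_w)\,y_w.$$
Then $t'_w$ lies between 0 and $s_w$.

*Feasibility.* Let $v\in N(w)$.

Suppose first that $s_w$ and $s_v$ have opposite signs, say $s_w>0>s_v$. Then $s_w=\min J_w$ and $s_v=\max J_v$. The two intervals contain points at distance at most $\epsilon$: these are $t_w,t_v$ for an edge of $E$, and $t^e_w,t^e_v$ for a pair $e\in F$. Hence $0\le t'_w-t'_v\le s_w-s_v\le\epsilon$.

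Otherwise $|t'_w-t'_v|=|y_w-y_v|$. If $y_v=|s_v|$, then $y_w\le y_v+\epsilon$ by definition. If $y_v\ne|s_v|$, then $y_v\ge\epsilon$, so $y_w\le2\epsilon\le y_v+\epsilon$. Exchanging $v$ and $w$ gives $|y_w-y_v|\le\epsilon$.

Thus all pairs of $E\cup F$ are proximate in $T'$.

*Distortion.* The entry of $w$ moves by $|t_w|-y_w$. There are three possibilities.

1. We have $y_w=|s_w|$. By (1), the movement is at most $|\Delta^e_w|$ for some $e\in F$.

2. We have $y_w=|s_v|+\epsilon<|s_w|$ with $wv\in E$. Then $|t_w|>\epsilon$, and by symmetry we may assume $t_w>\epsilon$. This gives $t_v>0$ and $0\le s_v<t_w-\epsilon\le t_v$. Since $s_v\in J_v$ and $s_v<t_v$, some $e\in F(v)$ has $t^e_v\le s_v$. The table $T^e$ preserves $wv$, so $t^e_w\le s_v+\epsilon=y_w$. Again the movement is at most $|\Delta^e_w|$.

3. We have $y_w=|s_v|+\epsilon<|s_w|$, where $w$ and $v$ form a pair $e\in F$. The movement is
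$$|t_w|-|t_v|-\epsilon+d_v\ \le\ |t_w-t_v|-\epsilon+d_v\ \le\ |\Delta^e_w|+|\Delta^e_v|+d_v.$$
Charge it to $e$.

Over all records and issues, the first two possibilities cost at most $\sum_{e\in F}\|\Delta^e\|\le nqB$. A pair is charged at most once per issue, because only its end with the larger $|s|$ can charge it. By (1) and Lemma 4(ii) and (iii), its total charge is at most $B+2kB$. Altogether,
$$\|T'-T\|\le nq(2k+2)B\le2(k^2-1)\,n\cdot\mathrm{OPT}.$$

*Integrality.* Replace every entry $z$ of $T'$ by $\lfloor z+\theta\rfloor$, using one common $\theta\in[0,1)$. Entries stay within the scale. Differences of at most $\epsilon$ stay at most $\epsilon$, because $\epsilon$ is an integer. For uniform $\theta$ and an integer $t$, the expectation of $|\lfloor z+\theta\rfloor-t|$ is $|z-t|$. At most $nm+1$ different tables arise, and the cheapest of them costs no more than $T'$. Return it after undoing the translation. ∎

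**Case 4 ($k=2$).** A record that needs a neighbour has no edges to lose.

**Proposition 7** *If $k=2$, the ratio $n$ is achievable for every $r$.*

*Proof* Put $D(u,v)=f_v(\{u\})=\sum_j(|t_{uj}-t_{vj}|-\epsilon)_+$. Pair each isolated node $u$ of $G(T)$ with a record $v\ne u$ that minimizes $D(u,v)$. By Lemma 2, this minimum is at most OPT.

Keep an inclusion-minimal family of these pairs that covers all isolated nodes. Each kept pair has an isolated member that lies in no other kept pair. Move one such member to within $\epsilon$ of the other member on every issue, at cost $D(u,v)$. The other member is never moved, and no edge of $E$ is affected. There are at most $n$ pairs. ∎

*Proof of Theorem 1* Part (a) follows from Propositions 1 and 4. Part (b) follows from Propositions 2 and 5. Part (c) is Proposition 3, and part (d) follows from Propositions 6 and 7. ∎

## 5 Consequences for rating data

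### 5.1 Five-star data

The MovieLens and Netflix data used in [15] have $r=5$. For $\epsilon=1$ we have $r=3\epsilon+2=4\epsilon+1$, and for $\epsilon\in\{2,3\}$ we have $\epsilon+2\le r\le2\epsilon+1$. Theorem 1 therefore gives matching bounds for every non-trivial $\epsilon\ge1$.

**Corollary 1** *Let $r=5$ and fix $k\ge2$. For $\epsilon\in\{2,3\}$, the approximation threshold of Problem 1 is $\ln n$, in the sense of Theorem 1(a), unless P = NP. For $\epsilon=1$, the ratio $2k^2n$ is achievable, and no ratio $n/g(n)$ with $g$ computable, non-decreasing and unbounded is achievable unless FPT = W[1].*

### 5.2 Editing missing ratings

The heuristic of [15] can also join records from different Hamming groups, and its examples write a null as 0. Consider therefore the variant of Problem 1 in which nulls may be filled or created, and count as 0 in the distortion. Proximity is still given by Definition 1. In this variant the logarithmic case disappears.

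**Theorem 2** *Fix integers $k\ge2$, $\epsilon\ge1$ and $r\ge\epsilon+2$, and a real $0<\delta<1$. If nulls may be edited, the ratio $(1+o(1))\,n\ln n$ is achievable, and achieving $n^{1-\delta}$ is NP-hard.*

*Proof* For hardness, repeat the construction of Proposition 2 with different entries. Literals are $(\mathit{null},\mathit{null})$, clause clients are $(1,\mathit{null})$, and variable clients are $(\mathit{null},1)$. The construction of Lemma 1 and the proof of its part (ii) apply unchanged.

Given a satisfying assignment, change each true literal and its twins to $(1,\mathit{null})$. Change each false literal and its twins to $(\mathit{null},1)$. This is a solution of cost $2N(k+1)$. Conversely, a solution of cost less than $P$ leaves a client unchanged in each group. As before, the literals whose first entry is not null are then consistent and satisfy every clause. The same choice $P=\sigma^c$ gives the lower bound.

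For the algorithm, give an entry $x\in\{0,\dots,r\}$ the *value* $\max(x,1)$ and the *flag* $\min(x,1)$. The cost of changing an entry is the change in its value plus the change in its flag. Two records are proximate exactly when, on every issue, their flags agree and their values are within $\epsilon$.

Define $f_v$ from the values. Let $h_v(S)$ be the number of issues on which some $u\in S$ has a different flag from $v$. This function is submodular. Suppose all of $S$ is proximate to $v$ in $T^*$. Then on each issue counted by $h_v(S)$, the table $T^*$ changes the flag of $v$ or of a member of $S$. Combining this with the proof of Lemma 2, applied to the values, gives
$$f_v(S)+h_v(S)\le c_v+\sum_{u\in S}c_u.$$
The proof of Lemma 3 now applies to $f_v+h_v$. It yields partners with $\sum_v\big(f_v(S_v)+h_v(S_v)\big)\le\rho\cdot\mathrm{OPT}$.

On each issue where some record and one of its partners have different flags, replace every null by 1. This costs at most $n\sum_vh_v(S_v)$. Afterwards the flags agree on all partner pairs and on all edges of $E$. Finally, compute the maps $\varphi_j$ of Proposition 5 from the values, and apply them to the non-null entries. This costs at most $\frac n2\sum_vf_v(S_v)$ and makes all these pairs proximate. The total is at most $n\rho\cdot\mathrm{OPT}$. ∎

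## 6 Conclusion and future work

For fixed $k\ge2$ and $\epsilon\ge1$, and assuming P $\ne$ NP, the best approximation ratio for Problem 1 is asymptotically $\ln n$ when $\epsilon+2\le r\le2\epsilon+1$, and $n^{1\pm o(1)}$ on every longer scale. These are worst-case results, and the hard instances have many issues. We have not evaluated the algorithms experimentally.

Three questions remain open. First, for $k\ge3$ and $r\ge4\epsilon+2$, a logarithmic factor separates the bounds of Theorem 1(b) and (c). Second, for $2\epsilon+2\le r\le3\epsilon+1$, the best ratio is located only between $n/\log^2n$ (under ETH) and $O(n)$. Third, the algorithms remain polynomial when $k$ is part of the input, but we do not know whether their dependence on $k$ is optimal.

## References

1. G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas and A. Zhu. Approximation algorithms for k-anonymity. Journal of Privacy Technology, 2005.
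2. P. Bonizzoni, G. Della Vedova and R. Dondi. The k-anonymity problem is hard. arXiv:0707.0421.
3. K. Choromanski, T. Jebara and K. Tang. Adaptive anonymity via b-matching. NIPS 2013, pp. 3192-3200.
4. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. Parameterized Algorithms. Springer, 2015.
5. E. D. Demaine, M. Hajiaghayi, H. Mahini, A. S. Sayedi-Roshkhar, S. Oveisgharan and M. Zadimoghaddam. Minimizing movement. ACM Transactions on Algorithms 5(3), 2009.
6. I. Dinur and D. Steurer. Analytical approach to parallel repetition. STOC 2014. arXiv:1305.1979.
7. M. Grötschel, L. Lovász and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. Combinatorica 1, pp. 169-197, 1981.
8. T. Hanaka, N. Honorato-Droguett, H. Ono, S. Wolf and A. Wolff. Moving geometric objects to render their intersection graph connected or locally dense. arXiv:2609.22958.
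9. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63(4), pp. 512-530, 2001.
10. A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. PODS 2004, pp. 223-228.
11. A. Narayanan and V. Shmatikov. Robust de-anonymization of large sparse datasets. IEEE Symposium on Security and Privacy 2008, pp. 111-125.
12. Z. Nutov. A logarithmic approximation algorithm for the activation edge multicover problem. arXiv:2308.02901.
13. S. Rajagopalan and V. V. Vazirani. Primal-dual RNC approximation algorithms for set cover and covering integer programs. SIAM Journal on Computing 28(2), pp. 525-540, 1998.
14. X. Sun and H. Wang. Towards identify anonymization in large survey rating data. NSS 2010.
15. X. Sun, H. Wang, J. Li and J. Pei. Publishing anonymous survey rating data. Data Mining and Knowledge Discovery, 2011. doi:10.1007/s10618-010-0208-4.
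16. X. Sun, H. Wang, J. Li and Y. Zhang. Satisfying privacy requirements before data anonymization. The Computer Journal 55(4), pp. 422-437, 2012.
17. Z. Svitkina and É. Tardos. Facility location with hierarchical facility costs. ACM Transactions on Algorithms 6(2), 2010.
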